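# THE MAXIMUM RISK AND THE REGRET OF THE MINIMUM DISTANCE EMPIRICAL BAYES RULE FOR NORMAL MEANS

Claude

*Autonomous unpublished manuscript*

The empirical Bayes rule of Edelman (1988) for the means of $n$ independent normal variables with unit variance is studied. It is derived from the mixture of $n$ equally weighted normal distributions closest in $L_2$ to the empirical distribution function. Its average mean-squared error is shown to be bounded by an absolute constant (not evaluated), for every $n$ and every vector of means. For large $n$, its maximum regret has exact order $\min(1,T/\sqrt n)$ over means in $[-T,T]$, provided $T$ exceeds a fixed power of $\log n$, and exact order $n^{-(p-2)/(2p-2)}$ over means with bounded $p$th moment, $p\ge2$. The conjecture that bounded variance suffices for asymptotic optimality is disproved, but it becomes true once the rule is truncated. If the means and their estimates are confined to a fixed interval, the regret is $O(n^{-\alpha})$ for every $\alpha<1$. The upper bounds hold at any local minimizer of the distance which cannot be improved by changing a single coordinate.

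*Key words and phrases.* Compound decision theory, empirical Bayes estimation, minimum distance, total positivity.

## 1. Introduction.

In the compound decision problem of Robbins (1951), normal case, independent variables $X_1,\dots,X_n$ have unknown means $\theta_1,\dots,\theta_n$ and variance 1. The best estimator of the form $(t(X_1),\dots,t(X_n))$ is the Bayes rule for the empirical distribution $G_n$ of the means. The excess of the average risk of a procedure over that of this rule is its *regret*.

Edelman (1988) proposed to estimate $G_n$ by fitting $n$ equally weighted normal distribution functions to the empirical distribution function by least squares, and to use the Bayes rule for the estimate. His consistency theorem for $G_n$ requires nothing of the means. His theorem on the rule, however, confines both the means and their estimates to a fixed interval, and gives no rate. On the evidence of simulations he put forward three conjectures:

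(I) The average risk never exceeds 1 by much.

(II) The regret tends to 0 whenever the empirical variance of the means remains bounded.

(III) The regret is of order $1/n$.

He also observed that his algorithm cannot certify that a local minimum is global.

Least squares fitting of distribution functions to mixtures goes back to Choi and Bulgren (1968), and has recently been taken up under the name of Cramér distance [R. Zhang (2023)]. The theory of the compound problem has meanwhile been developed for kernel methods [C.-H. Zhang (1997), Brown and Greenshtein (2009)], maximum likelihood [Jiang and Zhang (2009)] and hierarchical Bayes rules [Ignatiadis and Kankanala (2026)]. For means sampled from a prior on a fixed interval, the optimal regret is now known to have order $n^{-1}(\log n/\log\log n)^2$ [Polyanskiy and Wu (2021), Chen and Wu (2026)]. Jana, Polyanskiy and Wu (2022) treat minimum distance rules in the Poisson case, for distances which dominate the Hellinger distance. None of this work appears to decide (I) or (II), or to give a rate for Edelman's rule. Unlike the likelihood, his criterion can leave an observation at a distance of order $\sqrt n$ from every fitted mean.

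Here (I) will be proved in the sense that the risk is bounded by an absolute constant over all of $R^n$ (Theorem 2). This rests on a uniform bound for the squared error of the ordered estimated means (Theorem 1). Next, the maximum regret over large cubes and over moment classes will be determined up to constant factors (Theorems 4 and 5 and their corollaries). It follows that (II) is false, although it holds for a truncated rule (Theorem 3). Finally, in Edelman's bounded setting, (III) will be established up to a factor $n^{o(1)}$ (Theorem 6). None of the upper bounds requires a global minimum.

## 2. Some inequalities for the estimated means.

Let $X_i=\theta_i+Z_i$, where $\theta\in R^n$ is fixed and the $Z_i$ are independent, with standard normal density $\phi$ and distribution function $\Phi$. Put $\Psi(x)=(\Phi*\phi)(x)=\Phi(x/\sqrt2)$ and $\psi=\Psi'$. The norm and inner product of $L_2(R)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Unless otherwise stated, $C$ denotes an absolute constant which may change from line to line.

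With $E_n$ the empirical distribution function of the observations, set
$$F_n(x;a)=\frac1n\sum_{j=1}^n\Phi(x-a_j),\qquad L(a)=\|F_n(\cdot\,;a)-E_n\|^2,\qquad a\in R^n .$$
A vector $\tilde\theta$ will be called a *solution* if it is a local minimizer of $L$ and if $L$ cannot be lowered by changing one coordinate, by any amount. Global minimizers exist [Edelman (1988), Theorem 1] and are solutions. In what follows $\tilde\theta$ is any measurably chosen solution and $\tilde G_n$ is its empirical distribution function.

Label both vectors in increasing order, and let $d_j=\theta_j-\tilde\theta_j$. Define
$$h=n(\tilde G_n-G_n),\qquad u=h*\phi,\qquad w=n\{E_n-F_n(\cdot\,;\theta)\},$$
$$v=u*\phi,\qquad \xi=w*\phi,\qquad D=v-\xi .$$
Thus $h$ is integer-valued, $n^2L(\tilde\theta)=\|u-w\|^2$, and
$$D(x)=\sum_j\Psi(x-\tilde\theta_j)-\sum_i\Phi(x-X_i).\tag{1}$$

The sampling error will be measured by
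$$\Gamma=n+\|w\|^2+\int\frac{\xi(x)^6}{s(x)^2}\,dx,\qquad s(x)=\sum_ie^{-|x-\theta_i|}.$$
Each of $w(x)$ and $\xi(x)$ is a sum of independent centered terms, the $i$th of which has $L_p$ norm at most $2\{1-\Psi(|x-\theta_i|)\}^{1/p}\le C_pe^{-|x-\theta_i|/2}$. By the Marcinkiewicz–Zygmund inequality, $E|w(x)|^p$ and $E|\xi(x)|^p$ are at most $C_ps(x)^{p/2}$ for $p\ge2$. Since $\int s=2n$, Minkowski's inequality gives
$$E\Gamma^2\le Cn^2.\tag{2}$$

**LEMMA 1.** *For every $j$,*

(a) $D(\tilde\theta_j)=0$;

(b) $D'(\tilde\theta_j)\le0$ *if $\tilde\theta_j=\tilde\theta_i$ for some $i\ne j$;*

(c) $\int_{\tilde\theta_j}^bD\le|b-\tilde\theta_j|/2$ *for every real $b$.*

*Consequently*
$$\|u\|^2\le\|w\|^2+\sum_j|d_j|.\tag{3}$$

PROOF. Moving a coordinate from $a$ to $b$ changes $n^2L$ by
$$-2\int_a^bD+\|\Phi(\cdot-b)-\Phi(\cdot-a)\|^2 .$$
The last term is at most $\min\{|b-a|,(b-a)^2\}$, which gives (a) and (c). Moving two coordinates from $a$ to $a\pm\varepsilon$ changes $n^2L$ by $-2\varepsilon^2D'(a)+O(\varepsilon^4)$, which gives (b). Summing (c) with $b=\theta_j$ yields $\langle u,u-w\rangle=\int hD\le\frac12\sum|d_j|$, and (3) follows. □

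If $d_j>0$, then $h\ge1$ between $\tilde\theta_j$ and $\theta_j$, and (c) would bound $d_j$ if $v$ were also at least 1 there. But near the ends of this interval $v$ may be large and negative, over a distance which grows with $n$. The next three lemmas show that $v$ cannot have the wrong sign over a long stretch unless $D$ is negligible there. The tool is total positivity [Karlin (1968)], which Lindsay and Roeder (1993) used to count zeros in the corresponding likelihood problem.

Let $V_a=\phi(\cdot-a)/\|\phi\|$ and $K(a,b)=\langle V_a,V_b\rangle=e^{-(a-b)^2/4}$. For a finite set $A$, let $P_A$ be the orthogonal projection on the span of $\{V_y:y\in A\}$, and put
$$K_A(a,b)=\langle V_a-P_AV_a,V_b\rangle,\qquad S_A(a)=K_A(a,a),\qquad Q_A(a)=\prod_{y\in A}(a-y).$$
For $a,b\notin A$ put $\rho_A(a,b)=|K_A(a,b)|\{S_A(a)S_A(b)\}^{-1/2}\le1$.

**LEMMA 2.** *The following statements hold, together with their mirror images.*

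(i) *For $a,b\notin A$, $K_A(a,b)$ has the sign of $Q_A(a)Q_A(b)$. If $a\le b\le b'$ lie outside $A$, then $\rho_A(a,b')\le\rho_A(a,b)\rho_A(b,b')$.*

(ii) *If $A=\{y_1<\dots<y_m\}$, $A'=\{z_1<\dots<z_m\}$ and $y_l\le z_l<x$ for all $l$, then $S_{A'}(x)\le S_A(x)$.*

(iii) *Let $x<x'$, and let $B$ be a finite set with no point in $[x,x']$. Let $A\subset A'\subset(-\infty,x)$ be finite and disjoint from $B$, where $A'$ has at most one point more than $A$. Then*
$$S_B(x')-S_{B\cup A'}(x')\le K(x,x')^2/S_{B\cup A}(x)^2 .$$

PROOF. (i) The kernel $K$ is strictly totally positive: $\det\{K(a_i,b_j)\}>0$ whenever the $a_i$ and the $b_j$ are strictly increasing. By Schur's formula, a minor of $K_A$ is a positive multiple of the minor of $K$ obtained by prefixing $A$ to its rows and columns. Sorting these rows and columns introduces the sign of $Q_A$ at each of the original points. This proves the first assertion, and shows that $|K_A|$ is totally positive off $A$. The minor with rows $a,b$ and columns $b,b'$ gives the second assertion.

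(ii) Replace the $y_l$ by the $z_l$ one at a time, beginning with the largest. If $B$ denotes the points left in place at a given step, then $S_{B\cup\{y\}}(x)=S_B(x)\{1-\rho_B(y,x)^2\}$, and $\rho_B(y_l,x)\le\rho_B(z_l,x)$ by (i).

(iii) List the points of $B$, then those of $A$, then that of $A'\setminus A$, as $y_1,y_2,\dots$. Let $B_i=\{y_1,\dots,y_i\}$ and $e_i(a)=K_{B_{i-1}}(y_i,a)/S_{B_{i-1}}(y_i)^{1/2}$, so that
$$K_{B_i}(a,b)=K_{B_{i-1}}(a,b)-e_i(a)e_i(b).$$
No $y_i$ lies in $[x,x']$, so (i) gives $e_i(x)e_i(x')>0$ and $0<K_{B_i}(x,x')\le K(x,x')$. For $y_i\in A'$, (i) also gives
$$|e_i(x')|\le|e_i(x)|\,\frac{K_{B_{i-1}}(x,x')}{S_{B_{i-1}}(x)}\le|e_i(x)|\,\frac{K(x,x')}{S_{B\cup A}(x)} .$$
Square, sum over these $i$, and use $\sum e_i(x)^2\le1$. □

**LEMMA 3.** *If $f\in L_2$ and $f*\phi$ vanishes on a finite set $A$ lying entirely on one side of $x$, then*
$$\{(f*\phi)(x)\}^2\le C\,S_A(x)^{1/2}\int f(t)^2e^{-2|t-x|}\,dt .$$

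PROOF. Assume $x=0$ and $A\subset(-\infty,0)$, and write $S_A(0)=e^{-b^2}$ with $b\ge0$. Consider the functions $p(t)=1-\sum_{z\in A}c_ze^{zt}$. Each satisfies $\int fp\phi=(f*\phi)(0)$, and the least value of $\int p^2\phi^2$ is $\|\phi\|^2S_A(0)$. This class of functions is invariant under translation of $t$. Hence the member $p$ which minimizes $\int_{-\infty}^bp(t)^2\phi(t+1)^2dt$ makes that integral at most $e^{-b^2}$.

This $p$ is orthogonal to every $e^{zt}$, $z\in A$, with respect to a positive weight on $(-\infty,b)$. As the exponentials form a Chebyshev system, $p$ has $|A|$ zeros in that interval. If $A$ is nonempty, $p'$ has at most $|A|-1$ zeros, and by Rolle's theorem these lie between the zeros of $p$. Since $p(t)\to1$ as $t\to\infty$, it follows that $0\le p\le1$ on $[b,\infty)$.

For $t\le b$ we have $\phi(t)^2e^{2|t|}\le e^{1+4b}\phi(t+1)^2$. Therefore
$$\int p^2\phi^2e^{2|t|}\,dt\le e^{1+4b-b^2}+\int_b^\infty e^{2t-t^2}dt\le Ce^{-b^2/2},$$
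and Schwarz's inequality completes the proof. □

Suppose now that $h$ is not identically 0, and choose a set $Y=\{y_1<\dots<y_m\}$ with one point at each change of sign of $h$. At a change from negative to positive, the point can be chosen so that
$$D(y_l)=0,\qquad D'(y_l)\le0.\tag{4}$$
Indeed, let the negative values end at $a'$ and the positive values begin at $a''$. If $a'=a''$, then $h$ jumps by at least 2, two coordinates of $\tilde\theta$ coincide there, and Lemma 1(a), (b) apply. If $a'<a''$, both are coordinates of $\tilde\theta$, hence zeros of $D$. Then take $a'$ if $D'(a')\le0$, and otherwise the next zero of $D$.

The components $I$ of $R\setminus Y$ will be called *blocks*. Let $\tau_I=\pm1$ be the sign of the nonzero values of $h$ on $I$, and define
$$g(x)=\min\{(\tau_Iv(x))^-,|D(x)|\},\qquad x\in I,$$
where $a^-=\max(-a,0)$.

**LEMMA 4.** $\displaystyle\sum_I\Big(\int_Ig\Big)^2\le C(\|u\|^2+\|w\|^2)$.

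PROOF. Write $\zeta=u-w$, so that $D=\zeta*\phi$. For a block $I$, let $Y^-$ and $Y^+$ be the parts of $Y$ to its left and right. Obtain $Y_0^-$ and $Y_0^+$ from these by deleting the two points nearest to $I$ (all the points, if there are fewer than two). Two bounds hold for $x\in I$.

The first is
$$g(x)\le|\langle u,P_YV_x\rangle|.\tag{5}$$
For $v(x)/\|\phi\|=\langle u,P_YV_x\rangle+\|\phi\|\int h(b)K_Y(b,x)\,db$. By Lemma 2(i) the integrand never has sign opposite to $\tau_I$, and $\|\phi\|<1$.

The second is
$$g(x)^2\le C\,S_{Y_0^\pm}(x)^{1/2}\int\zeta(t)^2e^{-2|t-x|}\,dt,\tag{6}$$
for either choice of sign. By symmetry it suffices to treat $Y^-=\{y_1,\dots,y_q\}$.

Suppose at first that the inequalities in (4) are strict. Then $D$ has a further zero between any two consecutive points of type (4). At least $(q-l)/2$ of the points $y_l,\dots,y_q$ are of this type, so $D$ has at least $q-l-1$ zeros in $[y_l,y_q]$. Hence there are zeros $z_1<\dots<z_{q-2}$ with $y_l\le z_l\le y_q$. Lemma 3 and Lemma 2(ii) now bound $D(x)^2$ by the right side of (6).

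In general, choose $\chi\in L_2$ such that $\chi*\phi$ has value 0 and derivative 1 at the points of type (4). This is possible by linear independence of the functions $\phi(\cdot-y),\phi'(\cdot-y)$. Apply the argument to $\zeta-\varepsilon\chi$ and let $\varepsilon\downarrow0$.

Next let $g_I^*$ be the decreasing rearrangement of $g$ on $I$. Fix $\ell\ge4$ and put $\kappa=e^{-\ell^2/4}$. In each block with $g_I^*(6\ell)>0$, choose points $x_1<\dots<x_6$, at least $\ell$ apart, at which $g\ge g_I^*(6\ell)$. Call the block of the first kind if $S_{Y_0^-}(x_1)\le\kappa^{1/2}$ or $S_{Y_0^+}(x_6)\le\kappa^{1/2}$, and of the second kind otherwise. A unit interval contains at most two of the chosen points. So by (6), the blocks of the first kind satisfy
$$\sum g_I^*(6\ell)^2\le C\kappa^{1/4}\|\zeta\|^2.\tag{7}$$

Consider a block of the second kind, and restore the deleted points of $Y^-$ one at a time, using Lemma 2(iii) with $B$ empty. After the first step, $1-S(x_2)\le\kappa$. After the second, $S_{Y^-}\ge1-4\kappa^2$ at $x_3$ and $x_4$. Likewise $S_{Y^+}\ge1-4\kappa^2$ at $x_3$ and $x_4$. We claim that
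$$S_{A\cup Y^+}(x_3)\ge1-8\kappa^2\quad\text{for every }A\subset Y^-.$$
This is true for empty $A$. Suppose it holds for $A$, and let $A'\subset Y^-$ have one point more. Lemma 2(iii) with $B=Y^+$ gives $S_{A'\cup Y^+}(x_4)\ge1-8\kappa^2\ge\frac12$. Its mirror image with $B=A'$ then gives
$$S_{A'\cup Y^+}(x_3)\ge S_{A'}(x_3)-4\kappa^2\ge1-8\kappa^2,$$
proving the claim. In particular $\|P_YV_{x_3}\|^2\le8\kappa^2$.

Let $a_1<a_2<\cdots$ be the points $x_3$ of all the blocks of the second kind. They are at least $\ell$ apart. The Gram matrix of the vectors $P_YV_{a_i}$ has entries $K(a_i,a_j)-K_Y(a_i,a_j)$, and its diagonal entries are at most $8\kappa^2$. Now $|K_Y(a_i,a_{i+1})|\le\kappa+8\kappa^2$, so $\rho_Y(a_i,a_{i+1})\le4\kappa$. By Lemma 2(i), $|K_Y(a_i,a_j)|\le(4\kappa)^{|i-j|}$. Also $K(a_i,a_j)\le\kappa^{|i-j|}$.

The absolute row sums of the Gram matrix, and hence its norm, are therefore at most $C\kappa$. By (5), the blocks of the second kind satisfy
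$$\sum g_I^*(6\ell)^2\le C\kappa\|u\|^2.\tag{8}$$

Finally, $\sum_I(\int_0^{24}g_I^*)^2\le24\|D\|^2\le24\|\zeta\|^2$. The integrals over $(24,\infty)$ are bounded by Minkowski's inequality, (7) and (8). □

Henceforth let $r=\log(24n)$, and let $\delta_i$ be the distance from $\theta_i$ to the nearest coordinate of $\tilde\theta$.

**THEOREM 1.** *For every $n$, every $\theta\in R^n$ and every solution $\tilde\theta$,*
$$\sum_j(\tilde\theta_j-\theta_j)^2+\|u\|^2\le C\Gamma.\tag{9}$$
*In particular, $n^{-1}E\sum_j(\tilde\theta_j-\theta_j)^2\le C$. Moreover, for every open interval $O$ containing no coordinate of $\tilde\theta$,*
$$\sum_{i:\ \theta_i\in O,\ \delta_i>4r}\delta_i\le C\sqrt\Gamma.\tag{10}$$

PROOF. Assume that $h$ is not identically 0. Fix $j$ with $d_j\ge1$, and write $J_j=J=[a,b)=[\tilde\theta_j,\theta_j)$. On $J$ we have $h=1+h_1+h_2$, where
$$h_1(x)=\#\{l>j:\tilde\theta_l\le x\},\qquad h_2(x)=\#\{l<j:\theta_l>x\}$$
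are nondecreasing and nonincreasing, respectively. The interior of $J$ lies in a block with $\tau_I=1$. Put
$$m_j=s(a)+s(b)+\sum_le^{-|a-\tilde\theta_l|},\qquad t(x)=\min(x-a,b-x),\qquad\mu(x)=m_je^{-t(x)},$$
and note that $2\le m_j\le3n$. Since $1-\Psi(y)\le2e^{-y}$ for $y\ge0$, for $x\in J$ we have
$$\begin{aligned}v(x)&=1+\sum_{l>j}\Psi(x-\tilde\theta_l)+\sum_{l<j}\Psi(\theta_l-x)-\sum_{l\le j}\Psi(\tilde\theta_l-x)-\sum_{l\ge j}\Psi(x-\theta_l)\\&\ge\tfrac12+\tfrac12h(x)-2\mu(x).\end{aligned}\tag{11}$$

Let $H_j=\int_J(h-4\mu)^+$ and $\beta_j=\int_Jg$. By (11), $H_j\le2\int_J(v-\frac12)^+$, while Lemma 1(c) gives $\int_J(v-\frac12)\le\int_J|\xi|$. Also $v<\frac12$ only where $\mu>\frac14$, a set of length at most $2\log(4m_j)$, and $v^-\le g+|\xi|$. Thus
$$H_j\le2\beta_j+4\int_J|\xi|+2\log(4m_j).\tag{12}$$
Since $h-4\mu\ge\frac12$ wherever $\mu\le\frac18$, we also have $d_j\le2H_j+2\log(8m_j)$.

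Now let
$$T_j=\sum_{l\le j}\{(\theta_l-a)^+\}^2+\sum_{l\ge j}\{(b-\tilde\theta_l)^+\}^2 .$$
By the monotonicity of $h_2$, the first sum equals
$$2\int_0^{d_j}y\{1+h_2(a+y)\}\,dy\le8\int_0^{d_j/2}y\,h(a+y)\,dy\le32m_j+4d_jH_j .$$
The second sum is treated in the same way, so
$$T_j\le C(m_j+H_j^2).\tag{13}$$

The means outside $J$ contribute at most $\mu(x)$ to $s(x)$. A mean $\theta_l\in J$ contributes at most
$$C\{1+(\theta_l-a)^2\}\le C\{e^{-(\theta_l-a)}+(\theta_l-a)^2\}$$
to $\int_J(1+t)^2s$. Hence this integral is at most $C(m_j+T_j)$. Put $N_j=\int_J\xi^6/s^2$. Hölder's inequality with exponents $6,3,2$ gives
$$\int_J|\xi|\le N_j^{1/6}\Big\{\int_J(1+t)^2s\Big\}^{1/3}\Big\{\int_J(1+t)^{-4/3}\Big\}^{1/2}\le CN_j^{1/6}(m_j+H_j^2)^{1/3}.$$
Substituting in (12) and using Young's inequality and (13), we obtain
$$H_j^2+T_j\le C(m_j+\beta_j^2+N_j).\tag{14}$$

Consider any family of disjoint intervals $J_j$ with $d_j\ge1$. Their left endpoints are at least 1 apart, as are their right endpoints, so $\sum m_j\le Cn$. By Lemma 4 and (14), the sum over such a family satisfies
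$$\sum(H_j^2+T_j)\le C(\Gamma+\|u\|^2).\tag{15}$$

Divide the indices with $d_j\ge1$ into consecutive groups as follows. The $k$th group begins with the first index $j_k$ not yet used, and consists of all the unused indices $j$ with $\tilde\theta_j<\theta_{j_k}$. Let $j_k'$ be its last index. For $j$ in this group,
$$d_j\le(\theta_{j_k}-\tilde\theta_j)+(\theta_j-\tilde\theta_{j_k'}),$$
so the group contributes at most $2(T_{j_k}+T_{j_k'})$ to $\sum d_j^2$. The intervals $J_{j_k}$ are disjoint. So are the $J_{j_k'}$ with $k$ even, and those with $k$ odd.

Apply (15) to these three families, treat the indices with $d_j\le-1$ by reflection, and use (3). The result is
$$\sum d_j^2\le C(\Gamma+\|u\|^2)\le C\Gamma+C\sum|d_j|\le C\Gamma+\tfrac12\sum d_j^2 .$$
With (3) this proves (9), and (2) gives the bound on the expectation.

For (10), suppose that exactly $j$ coordinates of $\tilde\theta$ lie to the left of $O$. If an index $i\le j$ occurs in the sum, then $d_j>4r$ and $\delta_i\le2(\theta_i-a-2r)$, where $a=\tilde\theta_j$. Since $\mu(x)\le\frac18$ when $t(x)\ge r$,
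$$\sum_{i\le j}(\theta_i-a-2r)^+=\int_{2r}^{d_j}\{1+h_2(a+y)\}\,dy\le2\int_r^{d_j/2}h(a+y)\,dy\le4H_j .$$
By (15) and (9), $H_j\le C\sqrt\Gamma$. The indices $i>j$ are treated by reflection. □

## 3. Some risk theorems.

For a distribution $G$ let $f_G(x)=\int\phi(x-b)\,dG(b)$, and let $t_G(x)=x+f_G'(x)/f_G(x)$ be the Bayes rule. Write $t_n^*=t_{G_n}$ and $\tilde t_n=t_{\tilde G_n}$. The risk and the regret of a function $t$, which may depend on all the data, are
$$R(t,G_n)=\frac1n\sum_iE\{t(X_i)-\theta_i\}^2,\qquad\mathcal R_n(t;\theta)=R(t,G_n)-R(t_n^*,G_n).$$

If $G$ is the empirical distribution of $a_1,\dots,a_n$ and $\lambda>0$, then Jensen's inequality for the posterior distribution gives
$$\exp[\lambda\{t_G(x)-x\}^2]\le\frac{\sum_le^{(\lambda-1/2)(x-a_l)^2}}{\sum_le^{-(x-a_l)^2/2}}.\tag{16}$$
The case $\lambda=\frac12$, which is used by Jiang and Zhang (2009), implies
$$\{t_G(x)-x\}^2\le\min_l(x-a_l)^2+2\log n.\tag{17}$$

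**THEOREM 2.** *There is an absolute constant $C$ such that $R(\tilde t_n,G_n)\le C$ for every $n$ and every $\theta\in R^n$.*

PROOF. Let $b_i=X_i-\tilde\theta_i=Z_i+d_i$. Then
$$\tfrac12(\tilde\theta_i-\tilde\theta_l)^2-b_i^2\le(X_i-\tilde\theta_l)^2\le2(\tilde\theta_i-\tilde\theta_l)^2+2b_i^2 .$$
Let $n_i$ be the number of coordinates of $\tilde\theta$ with the same integer part as $\tilde\theta_i$. Taking $\lambda=\frac14$ in (16) and using $\log y\le y$, we find
$$\tfrac14\{\tilde t_n(X_i)-X_i\}^2\le\tfrac54b_i^2+\frac e{n_i}\sum_le^{-(\tilde\theta_i-\tilde\theta_l)^2/8}.$$
Sum over $i$, collecting the indices with the same integer part. Each $l$ then contributes at most $C$ to the last term. By (9),
$$\sum_i\{\tilde t_n(X_i)-\theta_i\}^2\le C\Big(\Gamma+\sum_iZ_i^2\Big),\tag{18}$$
and the theorem follows from (2). □

Let $\bar t_n(x)$ be the point of $[x-6r,x+6r]$ nearest to $\tilde t_n(x)$. Since $|\bar t_n(x)-x|\le|\tilde t_n(x)-x|$, the proof of Theorem 2 applies to this truncated rule as well.

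**THEOREM 3.** *If all but $\eta n$ of the means lie in a union of $N$ intervals of unit length, $1\le N\le n$, then*
$$\mathcal R_n(\bar t_n;\theta)\le C\big(r^{9/2}\sqrt{N/n}+r^2\eta\big).$$

PROOF. Write $f=f_{G_n}$ and $\Delta=f_{\tilde G_n}-f=u'/n$. The Fourier transform of $\Delta$ is bounded by $2e^{-t^2/2}$. As in Edelman's Theorem 2, split Plancherel's integral at $|t|=r$. With (9) and (2) this gives $E\|\Delta^{(k)}\|^2\le Cr^{2k+2}/n$ for $k=0,1,2$. For integer $l$, let $U_l$ be the supremum of $|\Delta'|+r|\Delta|$ over the cell $[l,l+1)$. Since $\sup p^2\le2\int(p^2+p'^2)$ on a unit interval,
$$E\sum_lU_l^2\le Cr^6/n .$$

The indices with $|Z_i|>r$ contribute at most $49EZ_1^2I(|Z_1|>r)\le C/n$ to the regret. If $|Z_i|\le r$, then $|t_n^*(X_i)-X_i|\le2r$ by (17), and the two squared errors differ by at most $10r|\bar t_n(X_i)-t_n^*(X_i)|$. Moreover, if $X_i$ is in cell $l$,
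$$|\bar t_n(X_i)-t_n^*(X_i)|\le\min\{8r,\ 16U_l/f(X_i)\}.$$
The second bound follows from the first if $|\Delta(X_i)|\ge f(X_i)/2$. Otherwise it follows from the identity $\tilde t_n-t_n^*=\{\Delta'-(t_n^*-x)\Delta\}/(f+\Delta)$.

The exceptional means contribute at most $Cr^2\eta$. The remaining observations fall in a fixed set $\mathcal L$ of at most $CrN$ cells. Since $n^{-1}\sum_iP(X_i\in A)=\int_Af$, those with $f(X_i)<1/n$ contribute at most $Cr^3N/n$. The rest contribute at most $CrE\sum_{l\in\mathcal L}U_lW_l$, where
$$W_l=\frac1n\sum_i\frac{I\{X_i\in[l,l+1),\ f(X_i)\ge1/n\}}{f(X_i)}.$$
Each $W_l$ has mean and variance at most 1. Schwarz's inequality bounds the last contribution by $Cr\,(r^6/n)^{1/2}(rN)^{1/2}$. □

Taking $N$ of order $\sqrt n$ shows that the regret of $\bar t_n$ has limit superior at most 0, uniformly, under a bound on any positive moment of the means about any center. In particular (II) holds for the truncated rule. The next two theorems describe the original rule.

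**THEOREM 4.** *For every $\theta\in R^n$, every real $\nu$ and every $T\ge r^9$,*
$$\mathcal R_n(\tilde t_n;\theta)\le C\Big\{\frac T{\sqrt n}+\frac1n\sum_i(\theta_i-\nu)^2I(|\theta_i-\nu|>T)\Big\}.$$

PROOF. Take $\nu=0$. By Theorem 2 we may assume that $T\le\sqrt n$ and that at least half of the means lie in $[-T,T]$. Theorem 3, with $N=\lceil2T\rceil$, shows that $\bar t_n$ satisfies the stated bound.

The event $\{\max|Z_i|>r\}$ has probability at most $C/n^2$. By (18), (2) and Schwarz's inequality, it contributes at most $C/n$ to the risk of $\tilde t_n$. Off this event, (17) shows that $\tilde t_n(X_i)=\bar t_n(X_i)$ if $\delta_i\le4r$, and that $|\tilde t_n(X_i)-\theta_i|\le2\delta_i$ if $\delta_i>4r$. It remains to bound $n^{-1}E\sum\delta_i^2I(\delta_i>4r)$.

By (9), some coordinate of $\tilde\theta$ has absolute value at most $T'=T+C\sqrt{\Gamma/n}$. Hence $\delta_i\le|\theta_i|+T'$, and $ET'^2\le CT^2$. This disposes of the indices with $|\theta_i|>T$.

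Group the other indices with $\delta_i>4r$ according to the component $O$ of $R\setminus\{\tilde\theta_1,\dots,\tilde\theta_n\}$ which contains $\theta_i$. Let $\ell_O$ be the largest $\delta_i$ in the group. Then $O$ contains an interval of length $2\ell_O$ lying within $2T+T'$ of the origin, so $\sum_O\ell_O\le2T+T'$. By (10), these indices contribute at most $C(2T+T')\sqrt\Gamma$ to $\sum\delta_i^2$. The expectation of this is at most $CT\sqrt n$. □

**THEOREM 5.** *There are absolute constants $c\in(0,1)$ and $n_0$ with the following property. If $n\ge n_0$ and $\sum|\theta_i|\le c\sqrt n$, then with probability at least $c$ the global minimizer of $L$ is unique and has all its coordinates equal. Consequently, if $\tilde\theta$ is a global minimizer,*
$$R(\tilde t_n,G_n)\ge\frac cn\sum_i(\theta_i-\bar\theta)^2 .$$

PROOF. Let $E_n^0$ be the empirical distribution function of the $Z_i$. Since $\int\{\Phi(1-\Phi)\}^{1/2}<\infty$, the process $\sqrt n(E_n^0-\Phi)$ converges weakly in $L_1(R)$ to $B\circ\Phi$, where $B$ is a Brownian bridge [del Barrio, Giné and Matrán (1999), Theorem 2.1].

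The support of this Gaussian limit is a closed subspace. If a bounded function $p$ annihilates it, then $\int_0^{Z_1}p$ has variance 0, so $p=0$ a.e. The support is therefore all of $L_1$. Also $\sqrt n\|E_n-E_n^0\|_1\le n^{-1/2}\sum|\theta_i|$. It follows that for any $\varepsilon>0$ there are $c$ and $n_0$ for which the event
$$\|\sqrt n(E_n-\Phi)+\phi'\|_1\le\varepsilon$$
has probability at least $c$. Assume this event, with $\varepsilon$ a small absolute constant.

Let $a$ solve $\sum\Phi(a-X_i)=n/2$. Convolution with $\phi$ gives $|\sqrt n\{\Psi(a)-\frac12\}-\psi'(a)|\le\varepsilon$. As $\psi'(a)$ has sign opposite to $a$, we get $|a|\le C\varepsilon/\sqrt n$. Hence
$$p(x)=\sqrt n\{E_n(a+x)-\Phi(x)\}+\phi'(x)$$
satisfies $\|p\|_1\le C\varepsilon$.

Let $D$ be the function (1) for the vector $(a,\dots,a)$. Then $D(a)=0$ and $D(a+x)=\sqrt n\{\psi'(x)-(p*\phi)(x)\}$. The function $p*\phi$ vanishes at 0, and both its derivative and its $L_1$ norm are bounded by $C\varepsilon$. So, for every $x$,
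$$n^{-1/2}\int_a^{a+x}D\le\psi(x)-\psi(0)+C\varepsilon\min(x^2,1)\le0 .$$
For any other vector $b\in R^n$, therefore,
$$n^2\{L(b)-L(a,\dots,a)\}=n^2\|F_n(\cdot\,;b)-\Phi(\cdot-a)\|^2-2\sum_j\int_a^{b_j}D>0 .$$
On this event $\tilde t_n\equiv a$, and $\sum(a-\theta_i)^2\ge\sum(\theta_i-\bar\theta)^2$. □

**COROLLARY 1.** *Let $\tilde\theta$ be a global minimizer. For all sufficiently large $n$ and all $T\ge r^9$,*
$$\sup_{\max|\theta_i|\le T}\mathcal R_n(\tilde t_n;\theta)\asymp\min(1,T/\sqrt n),$$
*with absolute constants. For fixed $p\ge2$ and $M>0$, as $n\to\infty$,*
$$\sup_{n^{-1}\sum|\theta_i|^p\le M^p}\mathcal R_n(\tilde t_n;\theta)\asymp n^{-(p-2)/(2p-2)} .$$

PROOF. The upper bounds follow from Theorems 2 and 4, with $T=n^{1/(2p-2)}$ in the second case.

For the lower bounds we may assume $T\le\sqrt n$. Let $\lfloor\sqrt n/T\rfloor$ of the means equal $b=cT$, and let the rest equal 0. Theorem 5 shows that the risk is at least $c^3T/(4\sqrt n)$. The rule which chooses the nearer of 0 and $b$ has risk $b^2\{1-\Phi(b/2)\}=o(n^{-1/2})$, and $t_n^*$ does no worse.

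In the second case take $T=n^{1/(2p-2)}$ and $b=\min(c,M)T$. The moment condition is then satisfied. □

**COROLLARY 2.** *Let $\tilde\theta$ be a global minimizer. There is a single sequence $\theta_1,\theta_2,\dots$ with $\sup_nn^{-1}\sum_1^n\theta_i^2<\infty$ for which $\liminf\mathcal R_n(\tilde t_n;\theta)>0$.*

PROOF. Let $\theta_i=c\sqrt i/2$ if $i$ is a power of 4, and $\theta_i=0$ otherwise. Then $\sum_1^n|\theta_i|\le c\sqrt n$, and $n^{-1}\sum_1^n\theta_i^2$ lies between $c^2/16$ and $c^2/3$. By Theorem 5 the risk is bounded away from 0 for large $n$. On the other hand, only $O(\log n)$ means are nonzero, so the rule $xI(|x|>r)$ has risk tending to 0. □

The last theorem concerns the constrained estimator of Edelman's Theorem 3. Its proof compares distances through moments, a method used for normal mixtures by Wu and Yang (2020). Related inequalities for the Hellinger and total variation distances are given by Chen and Wu (2026) and Jung and Gao (2026).

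**THEOREM 6.** *Let $M>0$ and $0<\alpha<1$. Suppose that $\theta$ and $\tilde\theta$ lie in $[-M,M]^n$, and that $L(\tilde\theta)$ cannot be lowered by changing one coordinate within $[-M,M]$. Then $\mathcal R_n(\tilde t_n;\theta)\le C_{M,\alpha}\,n^{-\alpha}$.*

PROOF. Here constants may depend on $M$ and $\alpha$. The proof of (3) still applies, so $E\|u\|^2\le Cn$.

For a distribution function $G$ on $[-M,M]$ put
$$\chi=G-G_n,\qquad\delta=\|\chi*\phi\|,\qquad\Lambda(G)=\int(t_G-t_n^*)^2f_{G_n}.$$
We first show that $\Lambda(G)\le C\delta^{2\alpha}$. With $\mu_j=\int b^je^{-b^2/4}\chi(b)\,db$, expansion of $\psi(a-b)$ gives
$$\delta^2=(4\pi)^{-1/2}\sum_j\frac{\mu_j^2}{2^jj!}.$$
Hence $|\mu_j|\le C^{j+1}\min(1,\delta\sqrt{j!})\le C^{j+1}\delta^\alpha(j!)^{\alpha/2}$. For complex $z$, using $(j+2l)!\le3^{j+2l}j!\,(l!)^2$,
$$\Big|\frac{(\chi*\phi)(z)}{\phi(z)}\Big|=\Big|\sum_{j,l}\frac{z^j(-1/4)^l}{j!\,l!}\mu_{j+2l}\Big|\le C\delta^\alpha\sum_j\frac{(C|z|)^j}{(j!)^{1-\alpha/2}}\le C\delta^\alpha e^{|z|^2/10}.$$
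The last step holds because the series has order $2/(2-\alpha)<2$.

By Cauchy's estimates, $\Delta=f_G-f_{G_n}=(\chi*\phi)'$ satisfies $|\Delta|+|\Delta'|\le C\delta^\alpha e^{x^2/8}\phi(x)$ on the real line. Now $f_{G_n}(t_G-t_n^*)=\Delta'-(t_G-x)\Delta$, with $|t_G|\le M$ and $f_{G_n}\ge\phi(x)e^{-M|x|-M^2/2}$. Integration gives $\Lambda(G)\le C\delta^{2\alpha}$. In particular, $E\Lambda(\tilde G_n)\le Cn^{-\alpha}$.

It remains to allow for the dependence of $\tilde G_n$ on the data. For fixed $G$ let
$$\Lambda_n(G)=\frac1n\sum_i\big[\{t_G(X_i)-\theta_i\}^2-\{t_n^*(X_i)-\theta_i\}^2\big].$$
Its mean is $\Lambda(G)$. The bracketed terms are independent and bounded by $4M^2$, and their variances sum to at most $16M^2n\Lambda(G)$. Bernstein's inequality gives $P\{\Lambda_n(G)\ge2\Lambda(G)+y\}\le e^{-ny/C}$ for $y>0$.

On $|x|\le M+r$, the function $t_G$ is the ratio of the integrals of $be^{xb}$ and $e^{xb}$ against $e^{-b^2/2}dG(b)$, and the denominator is at least $e^{-Cr}$. By Taylor's theorem, $t_G$ is determined there to within $1/n$ by the first $Cr$ moments of this measure, each specified to within $e^{-Cr}$. So there is a fixed set of at most $e^{Cr^2}$ distributions on $[-M,M]$ whose Bayes rules approximate every $t_G$ to within $1/n$ on that interval.

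Replacing $G$ by its approximation changes $\Lambda$ by at most $C/n$, and $\Lambda_n$ by at most $Cn^{-1}\{1+\sum I(|Z_i|>r)\}$. A union bound now gives
$$\mathcal R_n(\tilde t_n;\theta)=E\Lambda_n(\tilde G_n)\le2E\Lambda(\tilde G_n)+Cr^2/n,$$
which completes the proof. □

The exponent $\alpha=1$ cannot be attained by any procedure. The maximum compound regret over $[-M,M]^n$ dominates the maximum Bayes regret over priors on $[-M,M]$. For large $n$ the latter is at least a constant times $n^{-1}(\log n/\log\log n)^2$ [Polyanskiy and Wu (2021), Theorem 1].

## 4. Computation of $\tilde\theta$.

The proofs of Theorems 1–4 use nothing about $\tilde\theta$ except conditions (a)–(c) of Lemma 1. These concern the function (1) of one real variable, which is computed from the data and the fitted vector alone. It is therefore unnecessary to know whether a computed minimum is global. If (c) fails, the proof of Lemma 1 exhibits a change of one coordinate which lowers $L$, and the search can be resumed from there. No bound on the number of such steps is claimed.

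Local minimality by itself is not enough. Let $n=5$, and let the observations be $0,0,0,0,b$ with $b$ large. Place all five coordinates at the root $a$ of $\sum\Phi(a-X_i)=5/2$, so that $D(a)=0$. As $b\to\infty$,
$$a\to\Phi^{-1}(5/8)\approx0.319,\qquad D'(a)\to5\psi(0)-4\phi(0.319)\approx-0.106 .$$
The Hessian of $n^2L$ at this point has entries $2\psi(0)-2D'(a)I(i=j)$, and so is positive definite. The point is thus a strict local minimizer. It is not global for large $b$, since its value of $L$ tends to infinity while $L(X_1,\dots,X_5)$ stays bounded.

These conclusions persist under a small fixed perturbation of the first four observations. Hence distinct local minima do occur. For $\theta=(0,0,0,0,b)$, a rule based on a badly chosen one has risk tending to infinity with $b$.

## 5. Discussion.

Theorems 2 and 5 describe two sides of one effect. A cluster of $n$ observations which happens to be underdispersed can attract a fitted mean from a distance of order $\sqrt n$, at a cost of order 1 in average risk. Theorem 2 shows that no arrangement of clusters costs more than a constant. By Theorem 4, the effect is negligible when the range of the means is $o(\sqrt n)$, whatever their variance.

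The rates of Corollary 1 never reach $n^{-1/2}$, and for $p=2$ there is no convergence at all. Maximum likelihood, by contrast, is asymptotically optimal under a bound on any positive moment [Jiang and Zhang (2009)]. If the minimum distance rule is used without a prior bound on the means, it should therefore be truncated.

The condition of Theorem 3 on the number of occupied intervals is sharp up to logarithmic factors, as far as asymptotic optimality is concerned. Suppose that $\theta_i$ equals $bi$ or $bi+1$, independently and with equal probability. The Bayes risk of any procedure then exceeds a positive absolute constant, while the risk of $t_n^*$ tends to 0 as $b\to\infty$.

Conjecture (I) has been established only up to the value of the constant. The proof does not give a value near 1, and the exact maximum risk remains to be found.
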